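# Global Stochastic Optimization with Guarantees Drawn from Run Lengths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk function on the $s$-dimensional unit cube is to be minimized by simulation, and the search must stop with a guarantee on its answer. Such guarantees ordinarily require a known bound on the smoothness of the risk. We show that the lengths of the runs can replace that bound. The hypotheses are that outputs are bounded, that runs terminate, and that the decision acts through input distributions obeying an analyticity condition with a known constant. The risk itself may be merely continuous.

A procedure that sees only the output and the length of each run returns an $\epsilon$-optimal point, with prescribed confidence, on every such system. Up to logarithmic factors, its number of runs is bounded by an explicit sum over low-dispersion point sets, in which runs of length $t$ call for spacing $t^{-1/2}$. For inputs from a nondegenerate natural exponential family and noisy binary outputs, the same sum with shifted thresholds is a lower bound for each individual system. This holds even for likelihood ratio methods that see the whole trajectories of independent runs.

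If the run-length tail is uniformly $O(t^{-q/2})$, the error after $N$ runs is $O(N^{-\min(1/2,\,q/(s+q))})$ up to logarithms. This exponent is optimal in the worst case, whereas methods that see only outputs cannot improve on $N^{-q/(s+2q)}$ over that class.

## Introduction

Anyone who tunes a queueing network or a control policy by simulation must eventually stop and report a decision. When there are finitely many decisions, ranking and selection supplies stopping rules of assured quality. Over a continuum, a narrow well may always lie between the points examined. Three lines of work respond to this difficulty.

(a) *Model-free methods with convergence rates.* Yakowitz, L'Ecuyer, and Vázquez-Abad (2000) replicate runs over a low-dispersion point set. If the risk grows at most like the $q$th power of the distance from a minimizer, their error after $N$ runs has order $(N/\ln N)^{-q/(s+2q)}$. They also propose sampling each point in inverse proportion to the square of its optimality gap plus a tolerance. They leave open how to weaken the assumptions, place new points adaptively, and treat steady-state models. Later procedures refine the design adaptively (Bubeck et al. 2011), exploit higher smoothness (Wang, Balakrishnan, and Singh 2018), or need no knowledge of the smoothness (Bartlett, Gabillon, and Valko 2019). Without that knowledge, their error bounds cannot be used to decide when to stop.

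(b) *Model-free methods with a known Lipschitz constant.* These go back to Piyavskii (1972), and they can stop with a guarantee. Their cost on individual functions is described by Bachoc, Cesari, and Gerchinovitz (2021) and, under noise, by de Montbrun and Gerchinovitz (2024) and Zhao (2026). Some global information of this kind is indispensable (Stephens and Baritompa 1998), but it is seldom available for a complicated simulation.

(c) *Likelihood ratio methods.* These reweight observed trajectories, using the known input densities, to estimate the risk at other decisions (Rubinstein and Shapiro 1993). Papini et al. (2019) obtain global bounds over a continuum in terms of a uniform bound on the second moment of the weights; see also Metelli et al. (2021). That moment can grow exponentially with the run length.

We add one number to the observations used in (a): how many random draws the run consumed. A run with $t$ draws can hardly distinguish decisions much closer together than $t^{-1/2}$. A narrow well must therefore be produced by long runs, and long runs can be observed.

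A link between running time and smoothness is known in the theory of Bernoulli factories, where one simulates a prescribed function of the bias of a coin. Termination corresponds to continuity (Keane and O'Brien 1994), exponential tails to analyticity (Nacu and Peres 2005), and tails of order $t^{-q/2}$ to Hölder smoothness of non-integer order $q$ (Holtz, Nazarov, and Peres 2011). From the last paper we borrow the decomposition of an expectation into dyadic ranges of run length. Estimating the pieces on different grids follows the multilevel idea of Heinrich (2001). To our knowledge, the consequences for optimizing an unknown system have not been worked out.

The findings are as follows, for bounded outputs, terminating runs, and the input condition of Section 1.

- One procedure stops with a guarantee on every such system. It needs no bound on the smoothness of the risk or on the run lengths, and it never evaluates an input density (Theorem 1).
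- For natural exponential family inputs and noisy binary outputs, its cost bound is matched on each system, up to logarithms and a shift of thresholds. The lower bound applies to procedures that know the law of the trajectories and observe them in full (Theorem 2). The shift is immaterial when the run-length distribution has no long plateaus (Corollary 1).
- Recording run lengths improves the worst-case convergence exponent. Without them, no stopping rule is valid for all these systems (Corollary 2 and Theorem 3).

Cost is measured throughout by the number of independent runs, each made at a fixed decision.

## 1 The Optimization Problem

Let $\Theta=[0,1]^s$ and let $\|\cdot\|$ be the sup norm. A run of a *system* uses a random element $\xi$, whose law does not depend on the decision $\theta$, and successive *draws* $X_1,X_2,\ldots$. Given the history $h=(\xi,X_1,\ldots,X_{n-1})$, the draw $X_n$ has density $f_\theta(x\mid h)$ with respect to a measure $\nu(dx\mid h)$ not depending on $\theta$.

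Put $\mathcal F_n=\sigma(\xi,X_1,\ldots,X_n)$. The run ends at a stopping time $T\ge1$, called its *length*, and returns an $\mathcal F_T$-measurable output $L\in[0,1]$. For the analysis, we let fictitious draws continue after $T$. Write

$$J(\theta)=E_\theta[L],\qquad J^*=\inf_{\theta\in\Theta}J(\theta),\qquad \Delta(\theta)=J(\theta)-J^*. \tag{1}$$

**Assumption A1 (Termination)** $P_\theta[T<\infty]=1$ for all $\theta\in\Theta$.

**Assumption A2 (Inputs)** There is a known $\rho\in(0,1]$ such that, for all $x$ and $h$, the function $z\mapsto f_z(x\mid h)$ is holomorphic on

$$\mathcal D=\{\theta+\mathrm{i}y:\ \theta\in(-\rho,1+\rho)^s,\ \|y\|<\rho\}.$$

At real points of $\mathcal D$ it is a positive probability density, and throughout $\mathcal D$,

$$|f_{\theta+\mathrm{i}y}(x\mid h)|\le e^{\|y\|^2/\rho^2}f_\theta(x\mid h). \tag{2}$$

Assumption A2 concerns only the generators of single draws. The logic that turns draws into $T$ and $L$ is arbitrary.

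**Example 1** Let $f_\theta(x)=\exp(\theta\cdot x-\psi(\theta))$, with $\psi$ finite near $\Theta$. Then

$$\ln\frac{|f_{\theta+\mathrm{i}y}(x)|}{f_\theta(x)}=\psi(\theta)-\operatorname{Re}\psi(\theta+\mathrm{i}y)=O(\|y\|^2),$$

so A2 holds for small enough $\rho$. The natural parameter may also be any affine function of $\theta$. This covers exponential and gamma rates and normal means.

A2 likewise holds for a draw with finitely many outcomes whose probabilities are positive and analytic near $\Theta$, since $\ln|f_{\theta+\mathrm{i}y}(x)|$ is smooth and even in $y$. A system may switch freely among finitely many such generators.

In particular, take $s=1$ and coin tosses with success probability $1/4+\theta/2$. By Keane and O'Brien (1994), every continuous $J:[0,1]\to(0,1)$ is then the risk of some system satisfying A1 and A2. $\square$

A *procedure* chooses decisions sequentially, makes a fresh run at each, and stops after a random number $N$ of runs. It is *$(\epsilon,\delta)$-certifying* for a class of systems if, on each of them, with probability at least $1-\delta$ it stops and returns a point $\hat\theta$ and a number $\hat J$ with

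$$J(\hat\theta)\le\hat J\le J^*+\epsilon. \tag{3}$$

It is *$(\epsilon,\delta)$-selecting* if we require only $J(\hat\theta)\le J^*+\epsilon$ in place of (3).

## 2 Run Lengths and Low-Dispersion Point Sets

We first determine how an expectation can vary when it involves a limited number of draws.

**Proposition 1** *Assume A2. Let $t\ge4$ be an integer, let $Y\in[0,1]$ be $\mathcal F_t$-measurable, and put $F(\theta)=E_\theta[Y]$ and $r=\rho/\sqrt t$.*

*(a) $F$ extends holomorphically to $\mathcal D$, with $|F(\theta+\mathrm{i}y)|\le e^{\|y\|^2/r^2}F(\theta)$.*

*(b) If $D\ge1$, $\theta,\theta'\in\Theta$, $\|\theta'-\theta\|\le r/D$, and $F(\theta)\ge e^{-D}$, then $F(\theta')\le e^2F(\theta)$.*

*(c) Let $Q\subset\Theta$ be an axis-parallel cube of side at most $r$. Suppose $F$ is known to within $\zeta$ on the product grid in $Q$ with $d$ Chebyshev nodes per axis. The tensor-product interpolant of these values differs from $F$ on $Q$ by at most*

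$$(1+\ln d)^s\,(6s\,4^{-d}+\zeta).$$

**Proof.** (a) Fix $\theta_0\in\Theta$, write $h_n$ for the history before the $n$th draw, and set

$$F(z)=E_{\theta_0}\Big[Y\prod_{n\le t}\frac{f_z(X_n\mid h_n)}{f_{\theta_0}(X_n\mid h_n)}\Big].$$

Inequality (2) gives the stated bound, even with the absolute value inside the expectation. Fubini's theorem then carries Cauchy's formula from the integrand to $F$, so $F$ is holomorphic.

(b) The densities are positive, so $F$ is positive at all real points of $\mathcal D$. Put $v=D(\theta'-\theta)$ and $\varphi(a)=\ln F(\theta+av)$ for $0\le a\le1$. Since $\|v\|\le r$, part (a) gives $\operatorname{Re}\varphi(a+\mathrm{i}b)\le\varphi(a)+b^2$ for small $b$. Expansion in $b$ shows that $\varphi''\ge-2$. Thus $\varphi(a)+a^2$ is convex. As $\varphi(1)\le0$,

$$\varphi(1/D)\le(1-1/D)\varphi(0)+1/D\le\varphi(0)+2.$$

(c) By (a) and Cauchy's estimate, the $d$th derivative of $F$ in any one coordinate is at most $e\,d!\,r^{-d}$ in absolute value on $Q$. Interpolation at $d$ Chebyshev nodes, on an interval of length at most $r$, has error at most $2(r/4)^d\sup|F^{(d)}|/d!\le6\cdot4^{-d}$. Its operator norm is at most $1+\ln d$ (see Rivlin 1974). With $I_a$ denoting interpolation in coordinate $a$,

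$$F-I_1\cdots I_sF=\sum_{a=1}^sI_1\cdots I_{a-1}(F-I_aF).$$

This accounts for the first term. The errors at the nodes contribute at most $(1+\ln d)^s\zeta$. $\square$

For each *level* $j\ge0$, define

$$p_j(\theta)=P_\theta[T\ge4^j],\qquad J_j(\theta)=E_\theta[L;\,T<4^j].$$

Then $p_0=1$, $J_0=0$, and

$$J_j\le J\le J_j+p_j. \tag{4}$$

Both $p_j$ and $J_j$ are continuous by Proposition 1. Under A1 the $p_j$ decrease to zero, uniformly on $\Theta$ by Dini's theorem. Hence $J$ is continuous, and for $0<\epsilon\le1$ the number

$$\tau_\epsilon=\max\{t:\ \max_{\theta\in\Theta} P_\theta[T\ge t]\ge\epsilon/5\}$$

is finite. It enters our bounds only through its logarithm, and the procedure need not know it.

By (4), runs of length $4^j$ or more can be ignored at $\theta$ if they are rare. They can also be ignored if the shorter runs already contribute more than $J^*$. The remaining points form the set

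$$U_j(\gamma,\epsilon)=\{\theta\in\Theta:\ p_j(\theta)\ge\epsilon,\ \ J_j(\theta)\le J^*+\gamma p_j(\theta)\},$$

where $\gamma$ is a margin of either sign.

Call a set *$h$-separated* if its points are at mutual distance at least $h$. A maximal $h$-separated subset of $U$ has dispersion (covering radius) at most $h$ in $U$. Our measure of difficulty is

$$H(\gamma,\epsilon)=\sup_{j\ge0}\ \sup_{S}\ \sum_{\theta\in S}\frac{p_j(\theta)}{(\Delta(\theta)+\epsilon)^2}, \tag{5}$$

where $S$ ranges over the $2^{-j}$-separated subsets of $U_j(\gamma,\epsilon)$. It is finite, because $U_j$ is empty for large $j$.

**Example 2** Suppose every run has length $4^j$, and let $\gamma\ge0$ and $\epsilon\le1$. Then $U_i=\Theta$ for $i\le j$, and $U_i$ is empty for $i>j$. So $H$ is the supremum of $\sum_{\theta\in S}(\Delta(\theta)+\epsilon)^{-2}$ over sets with separation $T^{-1/2}$. This is the total effort under the allocation rule of Yakowitz, L'Ecuyer, and Vázquez-Abad (2000), except that the spacing is fixed by the run length and does not shrink with $\epsilon$. $\square$

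The following bound lets us pass to finer point sets.

**Proposition 2** *Let $M$ be a positive integer. If the points of $S\subset U_i(\gamma,\epsilon)$ lie in distinct cubes of a grid of side $2^{-i}/M$, then*

$$\sum_{\theta\in S}\frac{p_i(\theta)}{(\Delta(\theta)+\epsilon)^2}\le(M+1)^sH(\gamma,\epsilon).$$

*In particular, if $S\subset U_i(\gamma,\epsilon)$ is $2^{-j}$-separated and $j\ge i$, the sum is at most $2^{s(j-i+1)}H(\gamma,\epsilon)$.*

**Proof.** Group the cubes by their index vectors modulo $M+1$. The points in each of the $(M+1)^s$ groups are $2^{-i}$-separated. For the last assertion, take half-open cubes and $M=2^{j-i}$. $\square$

## 3 Stochastic Optimization with Adaptive Point Sets

The procedure estimates each increment $J_{j+1}-J_j$ on its own grid. Fine grids correspond to long runs. When these are rare the variance is small, and a two-stage estimator in the manner of Dagum et al. (2000) takes advantage of this.

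**Proposition 3** *Let $\zeta,\alpha\in(0,1)$ and $\beta=\ln(4/\alpha)$. There is an estimator of the mean $\mu$ of a $[0,1]$-valued variable which, with probability at least $1-\alpha$, has error at most $\zeta$ and uses at most $18\beta(\mu+\zeta)/\zeta^2$ independent observations.*

**Proof.** By Bernstein's inequality, an average of $n$ observations has error exceeding $x$ with probability at most $2\exp(-nx^2/(2\mu+2x/3))$.

Let $\tilde\mu$ be the average of $\lceil10\beta/\zeta\rceil$ observations. Taking $x=(\mu+\zeta)/2$ shows that, with probability at least $1-\alpha/2$,

$$\tfrac12(\mu+\zeta)\le\tilde\mu+\zeta\le\tfrac32(\mu+\zeta).$$

Return the average of $\lceil4\beta(\tilde\mu+\zeta)/\zeta^2\rceil$ new observations. Given the displayed event, its error exceeds $\zeta$ with probability at most $\alpha/2$, and the total sample size is as stated. $\square$

**The tables.** Fix $\epsilon,\gamma\in(0,1]$ and $\delta\in(0,1)$. Put $u_k=2^{-k}$, and let $\bar k$ be the least integer with $u_{\bar k}\le\epsilon/2$, so that $u_{\bar k}>\epsilon/4$. Let

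$$D=\lceil\ln(5/\epsilon)\rceil,\qquad M=\lceil2D/\rho\rceil.$$

Partition $\Theta$ into cubes of side $2^{-j}/M$, the *cells of level $j$*. Let $Q_j(\theta)$ be the cell of level $j$ containing $\theta$. For $0\le k\le\bar k$, set

$$\eta_{jk}=\frac{\gamma u_k}{8(j+1)(j+2)}.$$

Let $d_j$ be the least $d\ge1$ with $6s(1+\ln d)^s4^{-d}\le\eta_{j\bar k}/2$, and put

$$\zeta_{jk}=\frac{\eta_{jk}}{2(1+\ln d_j)^s},\qquad \alpha_j=\frac{\delta}{2(\bar k+1)(j+1)(j+2)(2^jMd_j)^s}.$$

For a cell $Q$ of level $j$, the *table* $(Q,k)$ is computed as follows. At each of the $d_j^s$ Chebyshev nodes of $Q$, apply Proposition 3 with $(\zeta_{jk},\alpha_j)$ to each of the variables

$$L\,I[4^j\le T<4^{j+1}]\qquad\text{and}\qquad I[T\ge4^{j+1}].$$

Then interpolate. The table consists of the two resulting polynomials, which estimate $J_{j+1}-J_j$ and $p_{j+1}$ on $Q$.

**The paths.** Say that the state $(j,k)$ is *available* at $\theta$ if the tables $(Q_i(\theta),k)$ have been computed for all $i<j$. In that case, let $\hat J_{jk}(\theta)$ be the sum of their first polynomials at $\theta$. Let $\hat p_{jk}(\theta)$ be the value of the second polynomial in the table of level $j-1$. States with $j=0$ are always available, with $\hat J_{0k}=0$ and $\hat p_{0k}=1$.

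Each $\theta$ has a *path* of states, starting at $(0,0)$. From an available state $(j,k)$, the path

- moves to $(j+1,k)$ if $\hat p_{jk}(\theta)>u_k$;
- moves to $(j,k+1)$ if $\hat p_{jk}(\theta)\le u_k$ and $k<\bar k$;
- *ends* if $\hat p_{jk}(\theta)\le u_k$ and $k=\bar k$.

At an unavailable state the path *waits*. Let $B(\theta)$ be the largest value of $\hat J_{jk}(\theta)-\gamma u_k/8$ over the available states on the path. This serves as a lower confidence bound for $J(\theta)$.

**The procedure.** Begin with no tables, and repeat these steps.

1. Choose $\theta$ with $B(\theta)\le\inf_\Theta B+\gamma u_{\bar k}/8$.
2. If its path waits, compute one of the tables missing for the state at which it waits.
3. If instead its path ends at $(j,\bar k)$, stop and return $\hat\theta=\theta$ and $\hat J=\hat J_{j\bar k}(\theta)+5u_{\bar k}/4$.

The procedure uses only $\rho$ and the observed pairs $(L,T)$.

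**Theorem 1** *Assume A1 and A2, and put $\ell=\ln(5\tau_\epsilon/(\gamma\epsilon))$. With probability at least $1-\delta$, the procedure stops, its answer satisfies (3), and*

$$N\le C\gamma^{-2}\,\ell^{\,2s+8}\,\ln(2/\delta)\,H(\gamma,\epsilon/5), \tag{6}$$

*where $C$ depends only on $s$ and $\rho$.*

**Proof.** Imagine that independent runs for all possible tables are generated in advance. Level $j$ involves $2(\bar k+1)(2^jMd_j)^s$ applications of Proposition 3, and $\sum_{j\ge0}1/((j+1)(j+2))=1$. So with probability at least $1-\delta$, all applications meet both their error bound and their sample-size bound. We work on this event.

By Proposition 1(c) with $t=4^{j+1}$, the polynomials in a table $(Q,k)$ of level $j$ have error at most $\eta_{jk}$ on $Q$. Consequently, at every available state,

$$|\hat J_{jk}-J_j|\le\gamma u_k/8,\qquad|\hat p_{jk}-p_j|\le u_k/8. \tag{7}$$

By (4), $B\le J$ everywhere, so $\inf B\le J^*$. If $\theta$ is chosen in Step 1, every available state $(j,k)$ on its path therefore satisfies

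$$\hat J_{jk}(\theta)\le J^*+\gamma u_k/4,\qquad J_j(\theta)\le J^*+3\gamma u_k/8. \tag{8}$$

*Correctness.* If the procedure stops, then (4), (7), and (8) give

$$J(\hat\theta)\le\hat J_{j\bar k}(\hat\theta)+\tfrac18u_{\bar k}+\tfrac98u_{\bar k}=\hat J\le J^*+\tfrac32u_{\bar k}\le J^*+\epsilon.$$

*Which tables are computed.* Suppose the table $(Q,k)$ of level $i$ is computed because $\theta\in Q$ was chosen. Call $\theta$ its *witness*. The path of $\theta$ contains a move from $(i,k')$ to $(i+1,k')$ with $k'\le k$. By (7) and (8),

$$p_i(\theta)\ge\tfrac78u_{k'}\ge\tfrac78u_k>\epsilon/5,\qquad J_i(\theta)\le J^*+\tfrac38\gamma u_{k'}\le J^*+\gamma p_i(\theta).$$

Thus $\theta\in U_i(\gamma,\epsilon/5)$ and $4^i\le\tau_\epsilon$. Only finitely many tables can be computed, so the procedure stops.

If $k\ge1$, the path also contains a move from some $(j',k-1)$ to $(j',k)$. By (4), (7), and (8),

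$$\Delta(\theta)\le\tfrac38u_{k-1}+\tfrac98u_{k-1}=3u_k.$$

This inequality is trivial when $k=0$. In both cases,

$$\Delta(\theta)+\epsilon/5\le4u_k. \tag{9}$$

*The cost of one table.* The side of $Q$ is at most $\rho2^{-i-1}/D$, and $p_i(\theta)\ge e^{-D}$. Proposition 1(b) with $t=4^{i+1}$ gives $p_i\le e^2p_i(\theta)$ throughout $Q$. Both means being estimated are bounded by $p_i$, and $\zeta_{ik}\le p_i(\theta)$. The table therefore costs at most

$$C\,d_i^s\,\ln(4/\alpha_i)\,p_i(\theta)/\zeta_{ik}^2$$

runs.

Each of $i+2$, $\bar k+1$, $M$, $d_i$, and $(1+\ln d_i)^{2s}$ is at most $C\ell$, and $\ln(4/\alpha_i)\le C\ell\ln(2/\delta)$. With (9), the cost is at most

$$C\gamma^{-2}\ell^{\,s+6}\ln(2/\delta)\,\frac{p_i(\theta)}{(\Delta(\theta)+\epsilon/5)^2}.$$

*Summation.* For fixed $(i,k)$, the witnesses lie in distinct cells of level $i$. By Proposition 2, the last fractions sum to at most $(M+1)^sH(\gamma,\epsilon/5)$. There are at most $C\ell^2$ pairs $(i,k)$, which gives (6). $\square$

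## 4 A Lower Bound for Each System

One might expect to do much better by reweighting whole trajectories. We show that, under the next two assumptions, the sum (5) limits such methods as well.

**Assumption A3 (Informative inputs)** The draws are i.i.d. in $\mathbb R^s$ and independent of $\xi$, with density $\exp(\theta\cdot x-\psi(\theta))$. The function $\psi$ is finite near $\Theta$, and its Hessian is positive definite on $\Theta$.

By Example 1, this implies A2. It holds for normal vectors with mean $\theta$ and identity covariance. It also holds for the event types of a uniformized Markov chain with $s+1$ kinds of events, parameterized by the logarithms of the rate ratios.

**Assumption A4 (Noisy output)** We have $\xi=(\xi_0,V)$, where $V$ is uniform on $[0,1]$, is independent of $\xi_0$, and does not affect $T$. With $\omega=(\xi_0,X_1,\ldots,X_T)$ denoting the trajectory, $L=I[V\le m(\omega)]$. For some $\gamma\in(0,1/4]$, one has $2\gamma\le m\le1-2\gamma$.

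A *variant* of the system is obtained by replacing $m$ with any other measurable $[0,1]$-valued function. A *fully informed* procedure observes $\omega$ as well as $L$ in each run. It may be designed for the given system, and it need only be correct on that system and its variants. In particular, it knows the law of $\omega$ for every $\theta$ and can compute all likelihood ratios.

**Theorem 2** *Assume A1, A3, and A4. Let $\delta\le1/10$, $\epsilon\le\gamma/4$, and $H=H(-\gamma,4\epsilon/\gamma)$. Suppose a fully informed $(\epsilon,\delta)$-certifying procedure satisfies $P[N\le n]\ge1/2$ on the given system. Then*

$$n\ge c\,H\ln(1/\delta), \tag{10}$$

*where $c>0$ depends only on $s$, $\psi$, and $\gamma$. The same conclusion holds for $(\epsilon,\delta)$-selecting procedures if $H\ge\epsilon^{-2}/c$.*

The proof ends with a standard change of measure (Kaufmann, Cappé, and Garivier 2016), averaged over weighted alternatives as in Zhao (2026). The new difficulty is that long runs at $\theta$ might be far more frequent at another decision, where importance sampling could find them cheaply. Steps 1 and 2 exclude this at a level that nearly attains the supremum in (5).

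**Proof.** Write $g(\theta)=\Delta(\theta)+4\epsilon/\gamma$ and $U_j=U_j(-\gamma,4\epsilon/\gamma)$. All constants below depend only on $s$, $\psi$, and $\gamma$. By A4,

$$J_j-J_i\ge2\gamma(p_i-p_j)\qquad\text{for }i\le j, \tag{11}$$

and so $U_j\subset U_i$.

*Step 1: choice of a level and a point set.* Choose $j$ and a $2^{-j}$-separated set $S\subset U_j$ whose weights $w_\theta=p_j(\theta)/g(\theta)^2$ sum to at least $H/2$. For each $i\le j$, Proposition 2 gives $\sum_{\theta\in S}p_i(\theta)/g(\theta)^2\le2^{s(j-i+1)}H$. The points that violate

$$p_i(\theta)\le8\cdot2^{(s+1)(j-i+1)}p_j(\theta) \tag{12}$$

therefore have total weight at most $2^{-(j-i+1)}H/8$. Delete them, for every $i\le j$. The remaining set, still called $S$, satisfies (12) for all $i\le j$ and has total weight $W\ge3H/8$.

*Step 2: long runs reveal where they were made.* For $\theta\in S$, put

$$E_i=\{T\ge4^i\},\qquad Z_\theta=\sum_{l\le4^j}(X_l-\nabla\psi(\theta)).$$

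Write $Z_\theta=\sum_{i=0}^jZ_{\theta,i}$, where $Z_{\theta,i}$ collects the terms with $4^i\le l<4^{i+1}$.

Since $\psi$ is smooth near $\Theta$, there are $a,C>0$ such that each coordinate of a centered draw has moment generating function at most $e^{C\lambda^2}$ for $|\lambda|\le a$. A block has at most $3\cdot4^i$ terms, so

$$E_\theta\exp(a2^{-i}\|Z_{\theta,i}\|)\le2s\,e^{3Ca^2}=:C_0.$$

The event $E_i$ belongs to $\mathcal F_{4^i-1}$ and is thus independent of $Z_{\theta,i}$. It contains $E_j$. Hence

$$E_\theta[\exp(a2^{-i}\|Z_{\theta,i}\|)\mid E_j]\le C_0\,p_i(\theta)/p_j(\theta).$$

By Jensen's inequality and (12), $E_\theta[\|Z_{\theta,i}\|\mid E_j]$ is at most a constant times $2^i(j-i+1)$. Summing over $i$ yields $E_\theta[\|Z_\theta\|\mid E_j]\le C_12^j$.

Set $R=4C_1/\gamma$ and $A_\theta=E_j\cap\{\|Z_\theta\|\le R2^j\}$. This event is determined by $\omega$ and belongs to $\mathcal F_{4^j}$. Markov's inequality gives

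$$P_\theta[E_j\setminus A_\theta]\le\gamma p_j(\theta)/4. \tag{13}$$

On $\mathcal F_{4^j}$, the logarithm of $dP_{\theta'}/dP_\theta$ is

$$(\theta'-\theta)\cdot Z_\theta-4^j\big[\psi(\theta')-\psi(\theta)-\nabla\psi(\theta)\cdot(\theta'-\theta)\big].$$

By strong convexity, on $A_\theta$ this is at most $sRx-c_0x^2$, where $x=2^j\|\theta'-\theta\|$ and $c_0>0$. So the ratio $v(\theta',\theta)=P_{\theta'}[A_\theta]/p_j(\theta)$ is at most $\exp(sRx-c_0x^2)$. At most $(2r+1)^s$ points of $S$ have $x\le r$. It follows that

$$\sum_{\theta\in S}v(\theta',\theta)\le C_2\qquad\text{for every }\theta'\in\Theta. \tag{14}$$

*Step 3: the variants.* Let $a_\theta=E_\theta[m-\gamma/4;\,A_\theta]$. By (13) and the definition of $U_j$,

$$a_\theta\ge J(\theta)-J_j(\theta)-\tfrac\gamma2p_j(\theta)\ge\Delta(\theta)+\tfrac\gamma2p_j(\theta)\ge\Delta(\theta)+2\epsilon.$$

Define variant $\theta$ by

$$m_\theta=m-\lambda_\theta(m-\gamma/4)I[A_\theta],\qquad\lambda_\theta=\frac{\Delta(\theta)+2\epsilon}{a_\theta}\le\min\Big(1,\frac{2g(\theta)}{\gamma p_j(\theta)}\Big).$$

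Its risk at $\theta$ is $J^*-2\epsilon$. Also $m_\theta(1-m_\theta)\ge\gamma/8$.

The Kullback–Leibler divergence of a Bernoulli law of mean $x$ relative to one of mean $y$ is at most $(x-y)^2/(y(1-y))$. The law of $\omega$ is the same in all variants. So for one run at $\theta'$, the divergence of the given system relative to variant $\theta$ is at most

$$\frac8\gamma\,\lambda_\theta^2\,P_{\theta'}[A_\theta]\le\frac{32}{\gamma^3}\,\frac{v(\theta',\theta)}{w_\theta}.$$

Let $K_\theta$ be the corresponding divergence for the record of the first $\min(N,n)$ runs. The chain rule and (14) give

$$\sum_{\theta\in S}w_\theta K_\theta\le32\gamma^{-3}C_2\,n. \tag{15}$$

*Step 4: the variants must be told apart.* Consider the event that $N\le n$ and the answer is wrong for variant $\theta$. It has probability at most $\delta$ under that variant. If $\pi_\theta$ is its probability under the given system, the data processing inequality gives

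$$K_\theta\ge\pi_\theta\ln(1/\delta)-\ln2. \tag{16}$$

We claim that $\sum_\theta w_\theta\pi_\theta\ge2W/5$. For a certifying procedure, an answer that is right for the given system has $\hat J\ge J^*$, and is wrong for every variant just constructed. Hence $\pi_\theta\ge1/2-\delta\ge2/5$.

For a selecting procedure, $\hat\theta$ can be right for variant $\theta$ only if that variant lowers the risk at $\hat\theta$ by at least $\epsilon$. This requires

$$\epsilon\le\lambda_\theta P_{\hat\theta}[A_\theta]\le2g(\theta)v(\hat\theta,\theta)/\gamma,$$

and so $w_\theta\le4v(\hat\theta,\theta)^2/(\gamma\epsilon)^2$. By (14), the variants for which a given $\hat\theta$ is right have total weight at most $4C_2^2/(\gamma\epsilon)^2$. This is at most $W/5$ when $H\ge\epsilon^{-2}/c$ and $c$ is small enough. Since $P[N\le n]\ge1/2$, the claim follows again.

By (16) and $\delta\le1/10$,

$$\sum_{\theta\in S}w_\theta K_\theta\ge W\big(\tfrac25\ln(1/\delta)-\ln2\big)\ge\tfrac1{11}W\ln(1/\delta).$$

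Comparison with (15) proves (10). $\square$

The bounds (6) and (10) use different thresholds in $H$. This can matter when $p_j(\theta)$ stays near a threshold for many levels. The next result removes the discrepancy when no such plateau occurs.

**Corollary 1** *Assume A1, A3, and A4. Suppose there is an integer $b\ge1$ such that, for all $j$ and $\theta$,*

$$p_{j+b}(\theta)\le p_j(\theta)/2\quad\text{whenever}\quad p_j(\theta)\le1-\gamma. \tag{17}$$

*Let $\epsilon\le\gamma/8$ and $\delta\le1/10$. If some fully informed $(\epsilon,\delta)$-certifying procedure stops within $n$ runs with probability at least $1/2$ on the given system, then the procedure of Section 3 stops within $C\ell^{\,2s+8}n$ runs with probability at least $1-\delta$. The constant depends only on $s,\psi,\rho,\gamma$, and $b$.*

**Proof.** Given $j$, put $r=\lceil\log_2(20/\gamma)\rceil$ and $i=\max(0,j-rb)$. We show that $U_j(\gamma,\epsilon/5)\subset U_i(-\gamma,4\epsilon/\gamma)$. Take $\theta$ in the first set.

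If $p_i(\theta)>1-\gamma$, then $p_i(\theta)\ge4\epsilon/\gamma$. Since $J^*\ge2\gamma$, we also have $J_i(\theta)\le\gamma\le J^*-\gamma p_i(\theta)$.

Otherwise $i=j-rb$, and (17) gives $p_i(\theta)\ge20p_j(\theta)/\gamma\ge4\epsilon/\gamma$. By (11),

$$J_i(\theta)\le J^*+3\gamma p_j(\theta)-2\gamma p_i(\theta)\le J^*-\gamma p_i(\theta).$$

The inclusion and Proposition 2 now give

$$H(\gamma,\epsilon/5)\le(20/\gamma)^2\,2^{s(rb+1)}H(-\gamma,4\epsilon/\gamma).$$

Combine (6) and (10). $\square$

Condition (17) holds for constant run lengths, for geometric run lengths of any mean, and for the tails $P_\theta[T\ge t]=t^{-q/2}$.

## 5 Convergence Rates With and Without Run Lengths

Given $q>0$ and $K_0\ge1$, consider the tail condition

$$P_\theta[T\ge t]\le K_0\,t^{-q/2}\qquad\text{for all }t\ge1\text{ and }\theta\in\Theta. \tag{18}$$

**Corollary 2** *Under A2 and (18), the procedure with $\gamma=1$ satisfies (3) and*

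$$N\le C\,\epsilon^{-\max(2,\,1+s/q)}\,(\ln(2/\epsilon))^{2s+8}\,\ln(2/\delta)$$

*with probability at least $1-\delta$. Here $C$ depends only on $s,\rho,q$, and $K_0$. The procedure uses neither $q$ nor $K_0$.*

**Proof.** A $2^{-j}$-separated subset of $\Theta$ has at most $2^{s(j+1)}$ points, and $p_j\le K_02^{-jq}$. So the sum at level $j$ in $H(1,\epsilon/5)$ is at most $C\epsilon^{-2}2^{j(s-q)}$. It is empty unless $2^{jq}\le5K_0/\epsilon$. Finally, $\tau_\epsilon\le(5K_0/\epsilon)^{2/q}$. Apply Theorem 1. $\square$

To work with a budget, run the procedure successively with tolerances $2^{-k}$ and error probabilities $\delta/(k(k+1))$, for $k=1,2,\ldots$, and report the last completed answer. With probability at least $1-\delta$, the error after $N$ runs is then $O(N^{-\min(1/2,\,q/(s+q))})$, up to a power of $\ln N$. For $q\ge s$, this is the exponent for estimating the risk at a single point.

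The next theorem shows that the exponent cannot be improved, and that it is lost when run lengths are discarded. Call a procedure *output-only* if it observes $L$ alone.

**Theorem 3** *Consider the systems driven by a fixed generator satisfying A3, and let $\delta\le1/4$. There are $c,\epsilon_0>0$, depending only on $s$, $\psi$, and $q$, such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) A procedure that makes at most $n$ runs and is $(\epsilon,\delta)$-selecting for all systems satisfying (18) has $n\ge c\,\epsilon^{-\max(2,\,1+s/q)}$. This is so even if it observes the trajectories.*

*(b) If that procedure is output-only, then $n\ge c\,\epsilon^{-2-s/q}$.*

*(c) No output-only procedure, whatever its stopping rule, is $(\epsilon,\delta)$-selecting for all systems satisfying A1.*

**Proof.** Take an integer $t\ge2$, $p\in(0,1]$, and $\lambda\in(0,1/4]$, with $\epsilon\le\lambda p/5$. In a reference system, an internal coin makes $T=t$ with probability $p$ and $T=1$ otherwise. The output is binary, with $m=1/2$.

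Put $Z_\theta=\sum_{l\le t}(X_l-\nabla\psi(\theta))$ and $A_\theta=\{T=t,\ \|Z_\theta\|\le R\sqrt t\}$. By Chebyshev's inequality, a suitable constant $R$ gives $P_\theta[A_\theta]\ge3p/4$ for all $\theta$. By strong convexity, $\|Z_\theta-Z_{\theta'}\|\ge c_1t\|\theta-\theta'\|$. There is therefore a grid $S\subset\Theta$ with $|S|\ge c_2t^{s/2}$ on which the events $A_\theta$ are disjoint.

Let variant $\theta\in S$ have $m_\theta=1/2-\lambda I[A_\theta]$. A point $\theta'$ can be $\epsilon$-optimal for it only if $P_{\theta'}[A_\theta]\ge(3/4-1/5)p>p/2$. Thus each answer is right for at most one variant.

For one run at $\theta'$, the divergence of the reference system relative to variant $\theta$ is at most $6\lambda^2P_{\theta'}[A_\theta]$ when the trajectory is observed. It is at most $6\lambda^2P_{\theta'}[A_\theta]^2$ when only the output is observed. The sums over $\theta\in S$ are bounded by $\kappa=6\lambda^2p$ and $\kappa=6\lambda^2p^2$, respectively.

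Apply Pinsker's inequality to the event that $N\le n$ and the answer is wrong for variant $\theta$, and average over $S$. With $P^0$ denoting probability under the reference system, we obtain

$$P^0[N\le n]\le\delta+\frac1{|S|}+\sqrt{\frac{n\kappa}{2|S|}}. \tag{19}$$

In (a) and (b) the left side is 1, so $n\ge|S|/(2\kappa)$ whenever $|S|\ge4$. Take $p=t^{-q/2}$, which ensures (18). The choice $\lambda=1/4$ and $t=\lfloor(20\epsilon)^{-2/q}\rfloor$ gives $n\ge c\epsilon^{-1-s/q}$ in (a), and it proves (b). A fixed $t$ with $|S|\ge4$, together with $\lambda=5\epsilon/p$, gives $n\ge c\epsilon^{-2}$ and completes (a).

For (c), take $p=1$ and $\lambda=1/4$. The outputs of the reference system are fair bits for every $t$, so the left side of (19) does not depend on $t$. Let $t\to\infty$ and then $n\to\infty$. We get $P^0[N<\infty]\le\delta$, although the procedure must stop with probability at least $1-\delta$. $\square$

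Part (b) corresponds to the rate $N^{-q/(s+2q)}$, which has the exponent found by Yakowitz, L'Ecuyer, and Vázquez-Abad (2000). It applies to all the model-free methods cited in the Introduction. For $s=q=2$, for instance, the worst-case error of any output-only method is at least of order $N^{-1/3}$. Recording run lengths gives $N^{-1/2}$ up to logarithms, together with a stopping guarantee.

**Example 3 (Steady state)** Let $Y_{n+1}=\phi(Y_n,X_{n+1})$ be a Markov chain on a finite state space, where $\phi$ does not depend on $\theta$. Suppose the draws are i.i.d., take finitely many values, and satisfy A2. Suppose also that some finite string of draws sends all states to the same state, as when enough service completions empty a finite-buffer queue.

Coupling from the past (Propp and Wilson 1996) then terminates with probability one and returns an exactly stationary state. Let $L\in[0,1]$ be the cost of that state and $T$ the number of draws generated. Then $J$ is the steady-state cost, and Theorem 1 optimizes it globally, with a guarantee and with no prior bound on the mixing time.

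If $P_\theta[T\ge t]\le2e^{-t/\tau}$ for all $\theta$ and $t$, with $\tau\ge1$, then

$$H(1,\epsilon/5)\le C\epsilon^{-2}\max_{t\ge1}t^{s/2}e^{-t/\tau}\le C'\tau^{s/2}\epsilon^{-2}.$$

Up to logarithms, $\tau^{s/2}\epsilon^{-2}$ runs suffice, although $\tau$ is unknown to the procedure. $\square$

## 6 Computational Considerations

A run for a table of level $j$ may be abandoned once it reaches $4^{j+1}$ draws. On the event of Theorem 1, no run therefore needs more than $4\tau_\epsilon$ draws, even if $E_\theta[T]$ is infinite. When $\sup_\theta E_\theta[T]$ is finite, the expected number of draws in any $n$ runs is $O(n)$. Draws that do not depend on $\theta$ satisfy A2 trivially, so for Theorem 1 one may take $T$ to be the total number of random events.

Step 1 of the procedure is a deterministic search over a known piecewise polynomial function. It uses no simulation, and its arithmetic is not counted in (6). The constants grow rapidly with $s$, and we have not tried to reduce the power of $\ell$. We make no claim about performance at small budgets.

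Assumption A2 is what makes the procedure efficient. A stopping rule exists under a much weaker condition. Suppose A1 holds, and the conditional law of one draw changes by at most $\chi(\|\theta-\theta'\|)$ in total variation, for a known $\chi$ with $\chi(0+)=0$. Then $J_j$ and $p_j$ have modulus of continuity $4^j\chi$. For $j=0,1,\ldots$, estimate both uniformly to within $\epsilon/8$ from a fine grid, with error probabilities summing to $\delta$. Stop when the estimate of $p_j$ is at most $\epsilon/4$ everywhere. If all the estimates are accurate, Dini's theorem ensures that this happens. By (4), a minimizer of the estimate of $J_j$, with $\hat J$ equal to the minimum value plus $\epsilon/2$, then satisfies (3). We do not determine the optimal cost in this wider setting.

## 7 Conclusions

For terminating simulations with bounded outputs and inputs satisfying A2, the smoothness needed to stop a global search can be measured during the search. The resulting design rule refines the allocation principle of Yakowitz, L'Ecuyer, and Vázquez-Abad (2000). Up to logarithms, runs of length $t$ should be studied on points spaced $t^{-1/2}$ apart, wherever such runs still matter. Each point should receive about $P_\theta[T\ge t]/(\Delta(\theta)+\epsilon)^2$ replications. Under the hypotheses of Corollary 1, knowing the trajectory law and using likelihood ratios improves on this rule by at most a power of a logarithm.

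The lower bounds concern independent runs at fixed decisions, with every draw informative about all coordinates. They do not cover common random numbers, splitting of trajectories, or systems that use different coordinates of $\theta$ at very different frequencies. Finding the counterpart of (5) in those settings, and the exact logarithmic factors in ours, remains open.

## REFERENCES

BACHOC, F., T. CESARI, AND S. GERCHINOVITZ. 2021. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, **34**.

BARTLETT, P. L., V. GABILLON, AND M. VALKO. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Algorithmic Learning Theory*. arXiv:1810.00997.

BUBECK, S., R. MUNOS, G. STOLTZ, AND C. SZEPESVÁRI. 2011. X-armed bandits. *Journal of Machine Learning Research*, **12**, 1655–1695.

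DAGUM, P., R. KARP, M. LUBY, AND S. ROSS. 2000. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, **29**, 1484–1496.

DE MONTBRUN, É., AND S. GERCHINOVITZ. 2024. Certified multi-fidelity zeroth-order optimization. arXiv:2308.00978.

HEINRICH, S. 2001. Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*, Lecture Notes in Computer Science 2179, 58–67. Springer.

HOLTZ, O., F. NAZAROV, AND Y. PERES. 2011. New coins from old, smoothly. *Constructive Approximation*, **33**, 331–363.

KAUFMANN, E., O. CAPPÉ, AND A. GARIVIER. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, **17**, 1–42.

KEANE, M. S., AND G. L. O'BRIEN. 1994. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, **4**, 213–219.

METELLI, A. M., M. PAPINI, P. D'ORO, AND M. RESTELLI. 2021. Policy optimization as online learning with mediator feedback. In *AAAI Conference on Artificial Intelligence*. arXiv:2012.08225.

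NACU, Ş., AND Y. PERES. 2005. Fast simulation of new coins from old. *Annals of Applied Probability*, **15**, 93–115.

PAPINI, M., A. M. METELLI, L. LUPO, AND M. RESTELLI. 2019. Optimistic policy optimization via multiple importance sampling. In *International Conference on Machine Learning*.

PIYAVSKII, S. A. 1972. An algorithm for finding the absolute extremum of a function. *USSR Computational Mathematics and Mathematical Physics*, **12**, 57–67.

PROPP, J. G., AND D. B. WILSON. 1996. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures and Algorithms*, **9**, 223–252.

RIVLIN, T. J. 1974. *The Chebyshev Polynomials.* New York: Wiley.

RUBINSTEIN, R. Y., AND A. SHAPIRO. 1993. *Discrete Event Systems: Sensitivity Analysis and Stochastic Optimization by the Score Function Method.* New York: Wiley.

STEPHENS, C. P., AND W. BARITOMPA. 1998. Global optimization requires global information. *Journal of Optimization Theory and Applications*, **96**, 575–588.

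WANG, Y., S. BALAKRISHNAN, AND A. SINGH. 2018. Optimization of smooth functions with noisy observations: Local minimax rates. *Advances in Neural Information Processing Systems*, **31**.

YAKOWITZ, S., P. L'ECUYER, AND F. VÁZQUEZ-ABAD. 2000. Global stochastic optimization with low-dispersion point sets. *Operations Research*, **48**, 939–950.

ZHAO, R. 2026. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
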